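\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
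\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Dim}{Dim}

\begin{document}
\title{Shared and Separate Clocks in the Reconstruction of Generalized Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized graph signal processing allows the vertices of a graph to be sampled at different times. In this paper, we study how the synchronization of the vertices affects kernel reconstruction at finite sampling rates. We consider any collection of Poisson or jittered clocks, each of which triggers a group of vertices. For every stationary Gaussian signal with a spectral density, we determine exactly which vertex signals, and which linear combinations of them, are reconstructed without error as the noise vanishes. They form the largest minimizer of an explicit cut function on subspaces. The result covers unobserved vertices, undersampled signals and the critical rates. It shows that separate clocks are best for recovering the whole signal, whereas for an unobserved vertex, partial synchronization can need a rate smaller than either extreme by a factor proportional to the graph size. We then turn to fixed noise and periodic sampling. For every stationary product kernel, we prove that synchronous sampling has the largest mean-squared error among all choices of phases.
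\end{abstract}

\section{Introduction}

Sensors in a network may be read together or at unrelated times. The time-vertex framework \cite{Grassi} uses one time grid for all vertices. Generalized graph signal processing (GGSP) \cite{JiTay} removes this restriction by attaching a function to each vertex. Jian, Tay and Eldar \cite{JTE} reconstruct such signals by kernel ridge regression with the product of a graph kernel and a time kernel, a method they call KRR-GGSP. They identify asynchronous sampling at unequal rates as a main advantage of the method. Their analysis gives the mean-squared error (MSE) at an unobserved vertex when all other vertices are sampled infinitely densely. In that limit, the rates and the relative timing of the samples no longer matter. This leaves open which vertices can be reconstructed at finite rates, and whether synchronization helps or hurts.

Sampling theory mostly treats recovery of the whole signal. Landau \cite{Landau} showed that stable sampling needs a rate at least equal to the measure of the spectrum, and \cite{VB} gave necessary conditions for several channels. For bandlimited graph signals, \cite{JiTay} showed that asynchronous sampling can lower the rate per vertex. The papers \cite{JiFeng,Sheng} found the minimal total rate and attained it with sampling sets built for the given spectrum. Random sampling of a scalar low-pass signal is studied in \cite{Beutler,SeipUlan}. Random sampling sets are often not stable \cite{BassGro}, so the MSE is a more suitable criterion for them than a frame bound. These works do not determine which part of an undersampled graph signal can still be recovered.

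For Gaussian process (GP) priors with product kernels, noise-free synchronous samples at other vertices do not improve the estimate at a sampled vertex \cite{Bonilla}. The paper \cite{Dette} shows that noise-free design criteria factorize for separable models, and \cite{Ashton} approximates the MSE under independent random sampling. Staggered sensors that observe one common target are studied in \cite{Niu}. We are not aware of an MSE comparison that holds for all graph kernels, time spectra and noise levels.

In this paper, we describe synchronization by \emph{clocks}, each of which triggers a group of vertices. To see that the grouping matters, consider a low-pass signal of time bandwidth $B$ on the graph with $2m+1$ vertices in Example~\ref{ex:hidden}. One vertex is unobserved, and each of the others is sampled at rate $R$. The least $R$ at which the unobserved vertex is recovered is
\[
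\begin{array}{ll}
B & \text{with one clock for all sampled vertices},\\
B(m+1)/(2m) & \text{with one clock for each sampled vertex},\\
B/m & \text{with one clock for each of $m$ pairs}.
\end{array}
\]

Our main contributions are as follows:
\begin{enumerate}
\item We determine the recoverable components for every spectral density, every grouping and all rates (Theorem~\ref{thm:cut}). The spectrum may be any measurable set, bounded or not. The clocks need no knowledge of it.
\item We deduce a necessary and sufficient condition for recovering a vertex under the random sampling scheme of \cite{JTE}. On vertex-transitive graphs, we show that separating the clocks lowers the critical rate from the largest bandwidth of the graph Fourier components to their mean.
\item For periodic sampling at any positive noise level, we prove that synchronous phases maximize the MSE (Theorem~\ref{thm:stagger}). This covers the Gaussian and Laplacian kernels of \cite{JTE} and a class of non-separable kernels.
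\end{enumerate}

The proof of Theorem~\ref{thm:cut} uses von Neumann dimension \cite{Luck} and mass transport \cite{AldousLyons}. Revealing the samples in random order is an idea familiar from the area theorem for erasure channels \cite{EXIT}. The step specific to our problem replaces the clocks gradually by independent ones, which shows that the directions in which a sample is redundant are not random.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:cut} characterizes recoverability, and Section~\ref{sec:noise} treats fixed noise. Section~\ref{sec:conc} concludes, and the appendices contain the longer proofs.

\emph{Notations.} The standard basis of $\R^N$ is $\{e_v\}$. The orthogonal projection onto $\cX$ is $P_\cX$, and $\cX\vee\cX'$ is the closed span of two spaces. We write $|\cdot|$ for cardinality or Lebesgue measure, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm and $(\cdot)^*$ for the adjoint.

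\section{Problem Formulation}\label{sec:form}

Let $G$ be a graph with vertex set $\cV=\{1,\dots,N\}$. Its Laplacian has eigenvalues $\lambda_1\le\dots\le\lambda_N$ and real orthonormal eigenvectors $\phi_n$. The time domain is $\cT=\R^D$, and we write $\mathbf f(t)=(f(v,t))_{v\in\cV}$.

\begin{Assumption}\label{as:signal}
The signal $\mathbf f$ is a real zero-mean GP with
\[
\E[\mathbf f(t)\mathbf f(s)\T]=\int_{\R^D}e^{2\pi i\omega\cdot(t-s)}\Sigma(\omega)\,d\omega,
\]
where the power spectral density (PSD) $\Sigma$ is integrable and positive semi-definite.
\end{Assumption}

The graph usually enters through a jointly stationary prior \cite{JianTay} of the form
\begin{equation}\label{eq:jwss}
\Sigma(\omega)=\sum_{n=1}^N p_n(\omega)\phi_n\phi_n\T .
\end{equation}
The product kernel $k_Gk_\cT$ of \cite{JTE} corresponds to $p_n=r_np_\cT$. Here $p_\cT$ is the PSD of $k_\cT$, and $K_G=\sum_n r_n\phi_n\phi_n\T$ with $r_1\ge\dots\ge r_N\ge0$ is the matrix of $k_G$.

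There are finitely many clocks. Clock $c$ has a rate $R_c\in(0,\infty)$ and a group $\cV_c\subset\cV$. At each of its ticks, all vertices of $\cV_c$ are read. Groups may overlap, and a vertex in no group is unobserved. Every reading has independent Gaussian noise with mean zero and variance $\sigma^2$. The tick times are known and independent of the signal and noise.

\begin{Assumption}\label{as:clock}
The nominal ticks of the clocks are jointly stationary and ergodic point processes with intensities $R_c$. Each nominal tick $x$ is moved to its actual time $t_x$ by a jitter. The jitters are independent of each other and of the nominal ticks. Those of one clock have a common probability density on $\R^D$.
\end{Assumption}

Independent Poisson clocks satisfy this assumption, since jitter preserves the Poisson law. So do clocks that all tick on one uniformly shifted lattice, with arbitrarily small jitter.

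Let $\mathbf y$ denote all readings with their times. The posterior mean given $\mathbf y$ is the limit, over growing windows, of the KRR-GGSP estimates with penalty weight $\sigma^2$. For $u\in\R^N$, define
\[
\var_\sigma(u,t)=\var(u\T\mathbf f(t)\mid\mathbf y),\qquad \mse_\sigma(u)=\E[\var_\sigma(u,t)].
\]
The latter does not depend on $t$. We call $u$ \emph{recoverable} if $\mse_\sigma(u)\to0$ as $\sigma\to0$. A vertex $v$ is recoverable if $e_v$ is.

\section{Recoverability at Finite Sampling Rates}\label{sec:cut}

\subsection{The Cut Function}

Let $\cD_c=\spn\{e_v:v\in\cV_c\}$. For a subspace $\cU\subset\R^N$, define
\begin{align}
\rho(\cU)&=\int_{\R^D}\rank\big(P_\cU\Sigma(\omega)P_\cU\big)\,d\omega\in[0,\infty],\nonumber\\
\Psi(\cU)&=\rho(\cU)+\sum_c R_c\big(|\cV_c|-\dim(\cD_c\cap\cU)\big).\label{eq:cut}
\end{align}
The first term of \eqref{eq:cut} counts the degrees of freedom per unit time of the signals $u\T\mathbf f$, $u\in\cU$. The second counts the readings that remain once these signals are known. Each $\Psi(\cU)$ is therefore an upper bound on the degrees of freedom in the data. The best such bound is attained, and it identifies what is recovered.

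\begin{Theorem}\label{thm:cut}
Under Assumptions~\ref{as:signal} and~\ref{as:clock}, $\Psi$ has a minimizer $\cW$ that contains every other minimizer. A vector $u$ is recoverable if and only if $u\in\cW$. More precisely, for each $u$ the following hold almost surely:
\begin{enumerate}
\item If $u\in\cW$, then $\lim_{\sigma\to0}\var_\sigma(u,t)=0$ for every $t$.
\item If $u\notin\cW$, then $\var_0(u,t)>0$ for almost every $t$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

Thus recoverability depends on the clocks only through their groups and rates. For $N=1$, the theorem says that a signal of \emph{bandwidth} $B=|\{\Sigma>0\}|$ is recoverable if and only if it is read at a total rate of at least $B$.

The whole signal is recoverable if and only if
\begin{equation}\label{eq:full}
\rho(\R^N)\le\Psi(\cU)\quad\text{for every subspace }\cU .
\end{equation}
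This resembles the dimension condition for Brascamp--Lieb inequalities \cite{BCCT}. The coefficient of $R_c$ in \eqref{eq:cut} is the dimension of the image of $\cD_c$ in $\R^N/\cU$, which is subadditive in $\cD_c$. Hence splitting a group between two clocks, each with the original rate, preserves \eqref{eq:full}. For recovery of the whole signal, separate clocks are never worse than shared ones.

\subsection{One Clock per Vertex}

Suppose each vertex $v$ has its own clock of rate $R_v$, where $R_v=0$ means that $v$ is unobserved. For $\cA\subset\cV$, let
\[
\psi(\cA)=\int_{\R^D}\rank\Sigma_{\cA\cA}(\omega)\,d\omega+\sum_{v\notin\cA}R_v ,
\]
where $\Sigma_{\cA\cA}$ is the principal submatrix on $\cA$. This set function is submodular.

We also consider the scheme of \cite{JTE} on the window $[0,L]^D$, in which vertex $v$ receives $\lfloor R_vL^D\rfloor$ independent uniform samples. Let $\bar e_{L,\sigma}(v)$ be the expected posterior variance at $v$, averaged over the window.

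\begin{Corollary}\label{cor:sep}
The function $\psi$ has a largest minimizer $\cA^\star$, which is the set of recoverable vertices. Moreover,
\[
\lim_{\sigma\to0}\limsup_{L\to\infty}\bar e_{L,\sigma}(v)=0\ \text{ if }v\in\cA^\star,\qquad
\liminf_{L\to\infty}\bar e_{L,0}(v)>0\ \text{ if }v\notin\cA^\star .
\]
\end{Corollary}
\begin{proof}
We have $\psi(\cA)=\Psi(\spn\{e_v:v\in\cA\})$ and $\Psi(\cU)\ge\psi(\{v:e_v\in\cU\})$. By Theorem~\ref{thm:cut}, $\cA^\star=\{v:e_v\in\cW\}$ is the largest minimizer of $\psi$.

Let $v\in\cA^\star$ and $\epsilon>0$. For Poisson clocks, we can choose $\sigma>0$ and then $\ell$ so that the readings in $t+[-\ell,\ell]^D$ leave an expected variance below $\epsilon$ at $(v,t)$. When this cube lies in $[0,L]^D$, the uniform samples in it converge to the Poisson samples in total variation, uniformly in $t$. The remaining $t$ form a vanishing fraction of the window. Hence $\limsup_L\bar e_{L,\sigma}(v)\le\epsilon$.

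Let $v\notin\cA^\star$. Since $\cV$ has finitely many subsets, for small $\delta>0$ every minimizer at the rates $(1+\delta)R_w$, $w\in\cV$, is a minimizer at the original rates. Thus $\mse_0(e_v)>0$ for Poisson clocks at the larger rates. The uniform samples can be coupled to lie among these Poisson samples with probability tending to one. This gives the second claim.
\end{proof}

The condition $\cA^\star=\cV$ has the form of the necessary density conditions in \cite{VB}. Those concern stable sampling, about which we make no claim. Corollary~\ref{cor:sep} also describes what happens when the conditions fail.

\begin{Corollary}\label{cor:mean}
Suppose \eqref{eq:jwss} holds with $B_n=|\{p_n>0\}|<\infty$.
\begin{enumerate}
\item If one clock of rate $R$ triggers all vertices, then $\cW=\spn\{\phi_n:B_n\le R\}$.
\item Separate clocks with $R_v=\sum_n\phi_n(v)^2B_n$ recover the whole signal. No grouping does so with fewer readings per unit time.
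\item If $G$ is vertex-transitive and $\Sigma(\omega)$ is a function of the Laplacian, then the least common rate that recovers the whole signal is $\max_nB_n$ with one clock, and $\frac1N\sum_nB_n$ with separate clocks.
\end{enumerate}
\end{Corollary}
\begin{proof}
With one clock, the independent processes $\phi_n\T\mathbf f$ are each read at rate $R$. Part 1 follows from the case $N=1$.

Let $P(\omega)$ project onto the range of $\Sigma(\omega)$. The vectors in this range that vanish on $\cA$ form a space of dimension $\rank\Sigma-\rank\Sigma_{\cA\cA}$. The projection onto that space is at most $P(\omega)$ and has zero diagonal on $\cA$. Its trace is thus at most $\sum_{v\notin\cA}P(\omega)_{vv}$. Since $\int P(\omega)_{vv}\,d\omega=R_v$, we obtain $\psi(\cV)\le\psi(\cA)$. Taking $\cU=\{0\}$ in \eqref{eq:full} shows that $\sum_nB_n=\sum_vR_v$ readings per unit time are necessary. In part 3, the diagonal of $P(\omega)$ is constant.
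\end{proof}

\subsection{Unobserved Vertices}

For a product kernel and an unobserved vertex $v_0$, regression on the sampled vertices gives $f(v_0,t)=w\T\mathbf f(t)+\xi(t)$. The vector $w$ is supported on the sampled vertices, and $\xi$ is independent of their signals. The variance of $\xi$ is the dense sampling limit in \cite{JTE}, and $\mse_\sigma(e_{v_0})=\var(\xi(t))+\mse_\sigma(w)$. By Theorem~\ref{thm:cut}, that limit is reached at finite rates, as the noise vanishes, exactly when $w\in\cW$. Unlike \eqref{eq:full}, this condition can be lost when clocks are separated.

\begin{Example}\label{ex:hidden}
Take the complete graph on $v_0,a_1,b_1,\dots,a_m,b_m$ and delete the edges $\{a_j,b_j\}$. The Laplacian has eigenvalue $0$ on the constant vectors, $N-2$ on the vectors $e_{a_j}-e_{b_j}$, and $N$ on their orthogonal complement. Let $K_G$ project onto the first two eigenspaces, and let $k_\cT$ have bandwidth $B\in(0,\infty)$. Then
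\[
f(v_0,\cdot)=h,\qquad f(a_j,\cdot)=h+z_j,\qquad f(b_j,\cdot)=h-z_j,
\]
where $h,z_1,\dots,z_m$ are independent and have bandwidth $B$. Each vertex except $v_0$ is read at rate $R$.

A simultaneous reading of $a_j$ and $b_j$ is equivalent to a reading of $h$ and $z_j$. With one clock, $h$ is read at rate $R$, so $v_0$ is recoverable if and only if $R\ge B$. With one clock per pair, $h$ is read by $m$ clocks, and the condition is $R\ge B/m$.

With separate clocks, a set that contains $v_0$ or a whole pair, and meets $j$ pairs, has $\psi\ge B(1+j)+2R(m-j)$. Comparing with $\psi(\emptyset)=2mR$ shows that $R\ge B(m+1)/(2m)$ is necessary. At equality, $B/2\le R\le B$, and all these sets have $\psi\ge B(m+1)=\psi(\cV)$. Any other set has $\psi=Bj+R(2m-j)\ge\psi(\cV)$. Hence this rate is also sufficient.
\end{Example}

Pairing lowers the critical rate by the factor $m$ relative to one clock, and by $(m+1)/2$ relative to separate clocks. Synchronization within a pair cancels $z_j$, while different pairs see $h$ at different times. The effect is analogous to the advantage of a shared linear code over independent binning in \cite{KornerMarton}.

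\section{Synchronization at a Fixed Noise Level}\label{sec:noise}

Gaussian and Laplacian time kernels have infinite bandwidth. By Theorem~\ref{thm:cut}, no non-zero signal component is then recoverable at finite rates. In this section, we compare the errors themselves.

\subsection{Periodic Sampling}

Let every vertex $v$ be read on $\theta_v+\Z^D$, without jitter and with $\sigma>0$. Any other lattice reduces to $\Z^D$ by a linear change of time. The total error per period is
\[
\MSE(\theta)=\sum_{v\in\cV}\int_{[0,1)^D}\var_\sigma(e_v,t)\,dt .
\]
The time-vertex framework corresponds to $\theta=0$.

\begin{Assumption}\label{as:order}
The PSD has the form \eqref{eq:jwss} with $p_{n+1}=\chi_n(p_n)$. Each $\chi_n$ is non-decreasing, $0\le\chi_n(x)\le x$, and $\chi_n(x)/x$ is non-increasing.
\end{Assumption}

Every product kernel satisfies this with linear $\chi_n$. So does $p_n(\omega)=(\alpha_n+\|\omega\|^2)^{-\nu}$ with $0<\alpha_1\le\dots\le\alpha_N$ and $\nu>D/2$, where $\chi_n(x)=(x^{-1/\nu}+\alpha_{n+1}-\alpha_n)^{-\nu}$. This family includes joint Mat\'ern kernels and damped diffusion on the graph driven by white noise.

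\begin{Theorem}\label{thm:stagger}
Under Assumptions~\ref{as:signal} and~\ref{as:order},
\[
\MSE(\theta)\le\MSE(0)\quad\text{for all phases $\theta$ and all }\sigma>0 .
\]
For a product kernel with $p_\cT>0$ almost everywhere, equality holds if and only if $\theta_v-\theta_w\in\Z^D$ whenever $k_G(v,w)\ne0$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:stagger}.
\end{proof}

The gain can be arbitrarily large. Take $D=1$, $k_G\equiv1$, $p_\cT>0$ and $\theta_v=v/N$. One process is then read on $\Z/N$, so the error per vertex tends to zero as $N\to\infty$. With $\theta=0$, it stays above the positive error of noise-free interpolation from $\Z$.

Assumption~\ref{as:order} cannot simply be dropped. Let $G$ be one edge, and let $p_1$ and $p_2$ be the indicators of $|\omega|<1/2$ and $1/2<|\omega|<1$. Formula \eqref{eq:alias} below gives $\MSE(0)\to0$ and $\MSE((0,1/2))\to1$ as $\sigma\to0$.

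\subsection{Arbitrary Sampling Sets}

For mutual information, neither periodicity nor stationarity is needed. Let $k_\cT$ be any positive semi-definite kernel and let the prior have the product kernel. Suppose vertex $v$ is read on a finite set $\cS_v$, on which $k_\cT$ has Gram matrix $K_v$.

\begin{Proposition}\label{prop:info}
The mutual information between the signal and the readings satisfies
\[
I(f;\mathbf y)\ge\frac12\sum_{n,v}\phi_n(v)^2\log\det(I+\sigma^{-2}r_nK_v),
\]
with equality if all $\cS_v$ coincide. If the $\cS_v$ are random with a common law, the expected information is therefore minimized, over all couplings, by synchronous sampling.
\end{Proposition}
\begin{proof}
By continuity, assume $r_N>0$. On the sampled times, write $k_\cT(t,t')=a_t\T a_{t'}$ with finite-dimensional vectors $a_t$. Put $A_v=\sigma^{-2}\sum_{t\in\cS_v}a_ta_t\T$, $X=K_G^{-1}\otimes I$ and $Y=\sum_ve_ve_v\T\otimes A_v$. Frullani's integral and the Golden--Thompson inequality $\tr e^{-s(X+Y)}\le\tr(e^{-sX}e^{-sY})$ \cite{Bhatia} give
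\begin{align*}
2I(f;\mathbf y)&=\log\frac{\det(X+Y)}{\det X}=\int_0^\infty\tr\big(e^{-sX}-e^{-s(X+Y)}\big)\frac{ds}{s}\\
&\ge\sum_{n,v}\phi_n(v)^2\int_0^\infty e^{-s/r_n}\tr(I-e^{-sA_v})\frac{ds}{s}
=\sum_{n,v}\phi_n(v)^2\log\det(I+r_nA_v).
\end{align*}
The matrices $A_v$ and $\sigma^{-2}K_v$ have the same non-zero eigenvalues. If the sets coincide, $X$ and $Y$ commute and equality holds. The last claim follows by taking expectations.
\end{proof}

\section{Conclusion}\label{sec:conc}

We characterized the components of a generalized graph signal that kernel reconstruction recovers from jittered or Poisson clocks. The answer depends only on the ranks in the PSD and on the groups and rates of the clocks. Separate clocks are best for the whole signal, while an unobserved vertex can benefit greatly from partial synchronization. At fixed noise, synchronous phases are the worst choice for periodic sampling under every stationary product kernel with a PSD.

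Two questions remain open. Theorem~\ref{thm:cut} gives no rate of convergence as $\sigma\to0$. For independent uniform sampling at fixed noise, we compared the information with that of synchronous sampling, but not the MSE.

\appendices

\section{Preliminaries: Stationary Subspaces}

For $t\in\R^D$ and $u\in\R^N$, let $g_tu\in L^2(\R^D;\R^N)$ have Fourier transform $e^{-2\pi i\omega\cdot t}\Sigma(\omega)^{1/2}u$. It is real because $\Sigma(-\omega)=\overline{\Sigma(\omega)}$. The correspondence $u\T\mathbf f(t)\mapsto g_tu$ preserves inner products, and $t\mapsto g_tu$ is continuous. Let $\cM_\cU$ be the closed span of all $g_tu$ with $t\in\R^D$ and $u\in\cU$.

Consider a probability space with a measure-preserving action of $\R^D$ by time shifts. A random closed subspace $\cX\subset L^2(\R^D;\R^N)$ is \emph{stationary} if shifting the outcome translates $\cX$ by the same amount. We use the same term for operators and for families of subspaces. Projections onto spans of countably many random vectors are measurable by Gram--Schmidt orthogonalization. With $Q=[0,1)^D$ and $1_Q$ acting by multiplication, define the dimension per unit time
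\[
\Dim\cX=\E\|P_\cX1_Q\|_{HS}^2 .
\]
Let $\cB_n$ be the space of functions with spectrum in $[-n,n]^D$. The following are standard properties of von Neumann dimension, which we prove for completeness.

\begin{Lemma}\label{lem:dim}\
\begin{enumerate}
\item $\Dim$ is additive over orthogonal sums. If $\cX\subset\cX'$ and $\Dim\cX=\Dim\cX'<\infty$, then $\cX=\cX'$ almost surely.
\item $\Dim\cM_\cU=\rho(\cU)$.
\item Let $\cX$ be the closed span of a stationary family of finite-dimensional spaces $\cZ_x$, indexed by the points of a point process. Then $\Dim\cX\le\E\sum_{x\in Q}\dim\cZ_x$. Equality holds if the $\cZ_x$ are mutually orthogonal.
\item If $\Dim\cX<\infty$, then $\bigcup_n(\cX^\perp\cap\cB_n)$ is almost surely dense in $\cX^\perp$.
\end{enumerate}
\end{Lemma}
\begin{proof}
1) Additivity is immediate. If $\Dim\cX=0$, then $P_\cX1_{Q+z}=0$ almost surely for all $z\in\Z^D$, so $\cX=\{0\}$. Apply this to $\cX'\ominus\cX$.

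2) A function $h$ is orthogonal to $\cM_\cU$ exactly when $\hat h(\omega)\perp\Sigma(\omega)^{1/2}\cU$ almost everywhere. Hence $P_{\cM_\cU}$ is the Fourier multiplier by the projection onto the complex span of $\Sigma(\omega)^{1/2}\cU$. By Plancherel's theorem, $\|P_{\cM_\cU}1_Q\|_{HS}^2$ is the integral of the trace of this multiplier, which is $\rho(\cU)$.

3) Put $a=\E\sum_{x\in Q}\dim\cZ_x$. In the orthogonal case, stationarity gives
\[
\Dim\cX=\sum_{z\in\Z^D}\E\sum_{x\in Q+z}\|P_{\cZ_x}1_Q\|_{HS}^2
=\E\sum_{x\in Q}\sum_{z\in\Z^D}\|P_{\cZ_x}1_{Q-z}\|_{HS}^2=a .
\]
In general, let $\cX(F)$ be the span of the $\cZ_x$ with $x\in F$. For positive integers $L$ and $\ell$, the space $\cX([-\ell,L+\ell)^D)$ contains $\cX(z+[-\ell,\ell)^D)$ for each $z\in\{0,\dots,L-1\}^D$. Summing over the cubes $Q+z$ gives
\[
(L+2\ell)^Da\ge\E\dim\cX([-\ell,L+\ell)^D)\ge L^D\,\E\|P_{\cX([-\ell,\ell)^D)}1_Q\|_{HS}^2 .
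\]
Let $L\to\infty$ and then $\ell\to\infty$.

4) For a stationary bounded operator $J$,
\begin{equation}\label{eq:mtp}
\E\|J1_Q\|_{HS}^2=\sum_z\E\|1_{Q+z}J1_Q\|_{HS}^2=\sum_z\E\|1_QJ1_{Q-z}\|_{HS}^2=\E\|J^*1_Q\|_{HS}^2 .
\end{equation}
Let $\cX_n$ be the closure of the range of $T=P_{\cB_n}P_\cX$. The partial isometry $J$ in the polar decomposition of $T$ is the strong limit of $T(T^*T+\epsilon I)^{-1/2}$, so it is measurable and stationary. Since $JJ^*=P_{\cX_n}$ and $J^*J\preceq P_\cX$, \eqref{eq:mtp} gives $\Dim\cX_n\le\Dim\cX$.

The projections onto $\cX^\perp\cap\cB_n$ equal $P_{\cB_n}-P_{\cX_n}$. They increase strongly to $I-P_{\cX'}$ for a stationary $\cX'\supset\cX$. Thus $P_{\cX_n}\to P_{\cX'}$ strongly, and Fatou's lemma gives $\Dim\cX'\le\Dim\cX$. By part 1, $\cX'=\cX$.
\end{proof}

For a subspace $\cD\subset\R^N$, let $\eta(t;\cX,\cD)=\dim(P_{\cX^\perp}g_t\cD)$. This is the number of new dimensions that a reading of $\cD$ at time $t$ adds to $\cX$. It is non-increasing in $\cX$.

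\begin{Lemma}\label{lem:generic}
Suppose the action is ergodic and $\Dim\cX<\infty$. There is a constant $\kappa$ such that, almost surely, $\eta(t;\cX,\cD)=\kappa$ for almost every $t$. Also $\eta(0;\cX,\cD)=\kappa$ almost surely.
\end{Lemma}
\begin{proof}
Fix a basis $\{u_j\}$ of $\cD$. Let $\Gamma(t)$ and $\Gamma_n(t)$ be the Gram matrices of the projections of the $g_tu_j$ onto $\cX^\perp$ and $\cX^\perp\cap\cB_n$, respectively. By Lemma~\ref{lem:dim}, $\Gamma_n(t)$ increases to $\Gamma(t)$. Each $\Gamma_n$ is real analytic, because $t\mapsto P_{\cB_n}g_tu_j$ is.

Let $\kappa=\max_t\rank\Gamma(t)$, attained at $t_0$. For large $n$, $\rank\Gamma_n(t_0)=\kappa$. A non-zero analytic minor vanishes only on a null set, so $\rank\Gamma(t)\ge\rank\Gamma_n(t)\ge\kappa$ almost everywhere. The variable $\kappa$ is shift-invariant and hence constant. The claim at $t=0$ follows from Fubini's theorem and stationarity.
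\end{proof}

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

Write $c(x)$ for the clock of a tick $x$. Let $\cM$ be the closed span of the spaces $g_{t_x}\cD_{c(x)}$. If the readings are taken at the points $(v_j,t_j)$, then
\[
\var_\sigma(u,t)=\inf_a\Big\{\Big\|g_tu-\sum_ja_jg_{t_j}e_{v_j}\Big\|^2+\sigma^2\sum_ja_j^2\Big\},
\]
where $a$ ranges over finitely supported sequences. As $\sigma\downarrow0$, this decreases to $\var_0(u,t)=\|P_{\cM^\perp}g_tu\|^2$. Thus $u$ is recoverable exactly when $g_0u\in\cM$ almost surely.

Define $\cW$ to be the subspace of recoverable vectors. By stationarity and continuity in $t$, $\cM_\cW\subset\cM$ almost surely. We show that $\cW$ is the largest minimizer of $\Psi$.

\emph{Step 1: The upper bound.} The orthogonal complement of $\cM_\cU$ in $\cM\vee\cM_\cU$ is spanned by the spaces $P_{\cM_\cU^\perp}g_{t_x}\cD_{c(x)}$. For a tick of clock $c$, this space has dimension at most $|\cV_c|-\dim(\cD_c\cap\cU)$. Lemma~\ref{lem:dim} gives
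\begin{equation}\label{eq:upper}
\Dim\cM\le\Dim(\cM\vee\cM_\cU)\le\Psi(\cU).
\end{equation}
In particular, $\rho(\cW)\le\Dim\cM\le\Psi(\{0\})<\infty$.

\emph{Step 2: Revealing the ticks in random order.} Introduce a second system of clocks with the same groups, rates and jitter laws. It is independent of the first, and its nominal ticks are independent Poisson processes. Give every tick of both systems an independent uniform label in $(0,1)$. The joint system is ergodic, because independent marking preserves ergodicity, marked Poisson processes are mixing \cite[Sec.~12.3]{DVJ}, and the product of an ergodic action and a mixing action is ergodic.

For $p,q\in[0,1]$, keep the ticks of the first system with label at most $p$, and those of the second with label at most $q$. Let $\cX(p,q)$ be the closed span of $\cM_\cW$ and the spaces $g_{t_x}\cD_{c(x)}$ of these ticks. As in Step 1, $d(p,q)=\Dim\cX(p,q)$ is finite. Let $\kappa_c(p,q)$ be the constant of Lemma~\ref{lem:generic} for $\cX(p,q)$ and $\cD_c$, and put $\kappa=\sum_cR_c\kappa_c$. Each $\kappa_c$ is non-increasing in both arguments. We claim that for $p<p'$,
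\begin{equation}\label{eq:increment}
(p'-p)\,\kappa(p',q)\le d(p',q)-d(p,q)\le(p'-p)\,\kappa(p,q).
\end{equation}

Consider a tick $x$ of clock $c$ in the first system, with label in $(p,p']$. Let $\cX_x$ be spanned by $\cX(p,q)$ and the spaces of all ticks of the first system with smaller labels than $x$. Since $\cX_x\subset\cX(p',q)$, almost surely
\begin{equation}\label{eq:generic}
\eta(t;\cX(p,q),\cD_c)=\kappa_c(p,q),\qquad \eta(t;\cX_x,\cD_c)\ge\kappa_c(p',q)
\end{equation}
for almost every $t$. Condition on all nominal ticks, all labels, and all jitters except that of $x$. Both spaces in \eqref{eq:generic} are then fixed, while $t_x$ has a density. Hence \eqref{eq:generic} holds at $t=t_x$ almost surely, simultaneously for the countably many such $x$.

These ticks of clock $c$ have intensity $(p'-p)R_c$. The spaces $P_{\cX(p,q)^\perp}g_{t_x}\cD_{c(x)}$ span $\cX(p',q)\ominus\cX(p,q)$. The spaces $P_{\cX_x^\perp}g_{t_x}\cD_{c(x)}$ lie in this difference and are mutually orthogonal, since the labels are distinct. Applying part 3 of Lemma~\ref{lem:dim} to the two families proves the two sides of \eqref{eq:increment}. The same argument applies to increments in $q$.

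\emph{Step 3: Exchanging the two systems.} By \eqref{eq:increment}, $d$ is Lipschitz. Its right difference quotients at $(p,q)$ are at most $\kappa(p,q)$, and its left difference quotients are at least $\kappa(p,q)$. Thus each two-sided partial derivative equals $\kappa(p,q)$ wherever it exists. It follows that $\partial_pd=\partial_qd$ almost everywhere, and therefore
\[
d(p,q)=d(p+q,0)\quad\text{for }p+q\le1 .
\]
The function $\kappa(\cdot,0)$ is monotone and takes finitely many values. It is therefore a constant $\kappa_*$ on some interval $(p_0,1)$ with $p_0\ge0$. By \eqref{eq:increment}, $d(\cdot,0)$ is affine there with slope $\kappa_*$. At each point of the strip $p_0<p+q<1$, at least one coordinate lies in $(0,1)$, and the corresponding partial derivative is $\kappa_*$. Hence $\kappa=\kappa_*$ on the whole strip.

\emph{Step 4: The redundant directions are not random.} Define
\[
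\cN_c(p,q)=\{u\in\cD_c:g_0u\in\cX(p,q)\}.
\]
This random subspace increases with $p$ and $q$, and almost surely has dimension $|\cV_c|-\kappa_c(p,q)$. Take two points of the strip that are ordered coordinatewise. The $\kappa_c$ are monotone and have the same weighted sum at both points, so each $\kappa_c$ agrees at the two points. The two spaces $\cN_c$ are then nested and of equal dimension. They coincide almost surely.

Fix $z\in(p_0,1)$, and join $(z,0)$ to $(0,z)$ by finitely many horizontal and vertical steps inside the strip. We obtain $\cN_c(z,0)=\cN_c(0,z)$ almost surely. The left side depends only on the first system, and the right side only on the second. Since the systems are independent, both sides equal a deterministic subspace $\cN_c$.

As $\cX(z,0)\subset\cM$ almost surely, every vector in $\cN_c$ is recoverable. Thus $\cN_c\subset\cD_c\cap\cW$, and $\kappa_c(z,0)\ge|\cV_c|-\dim(\cD_c\cap\cW)$. By \eqref{eq:increment},
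\[
\Dim\cM\ge d(z,0)\ge\rho(\cW)+z\sum_cR_c\big(|\cV_c|-\dim(\cD_c\cap\cW)\big).
\]
Letting $z\to1$ gives $\Dim\cM\ge\Psi(\cW)$.

\emph{Step 5: Conclusion.} Together with \eqref{eq:upper}, this shows that $\Dim\cM=\Psi(\cW)=\min\Psi$. If $\cU$ is any minimizer, equality holds throughout \eqref{eq:upper}. Lemma~\ref{lem:dim} then gives $\cM_\cU\subset\cM$ almost surely, so $\cU\subset\cW$.

Statement 1 follows from $\cM_\cW\subset\cM$. If $u\notin\cW$, the constant of Lemma~\ref{lem:generic} for $\cM$ and $\spn\{u\}$ cannot be zero. It is therefore one, which is statement 2.\qed

\section{Proof of Theorem~\ref{thm:stagger}}\label{app:stagger}

We first express the MSE in the frequency domain. For $\omega\in Q$ and $k\in\Z^D$, put
\[
Z_k=\diag\big(e^{2\pi i(\omega+k)\cdot\theta_v}\big)_{v\in\cV},\quad
\Sigma_k=\Sigma(\omega+k),\quad
\tilde\Sigma_k=Z_k\Sigma_kZ_k^*,\quad
S=\sigma^2I+\sum_k\tilde\Sigma_k .
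\]
The sum converges for almost every $\omega$. The readings form a stationary vector sequence on $\Z^D$ with PSD $S$. The sequence $\mathbf f(t+j)$, $j\in\Z^D$, has cross-spectral density $C_t=\sum_ke^{2\pi i(\omega+k)\cdot t}\Sigma_kZ_k^*$ with the readings. The posterior mean of $\mathbf f(t)$ thus has total variance $\int_Q\tr(C_tS^{-1}C_t^*)\,d\omega$. Parseval's identity in $t\in Q$ gives
\begin{equation}\label{eq:alias}
\MSE(\theta)=\int_{\R^D}\tr\Sigma\,d\omega-\int_Q\sum_k\tr(\tilde\Sigma_k^2S^{-1})\,d\omega .
\end{equation}

Fix $\omega$ and define
\[
p_{nk}=p_n(\omega+k),\qquad s_n=\sigma^2+\sum_kp_{nk},\qquad \gamma_n=s_n^{-2}\sum_kp_{nk}^2 .
\]
For $\theta=0$, the last integrand in \eqref{eq:alias} equals $\sum_n\gamma_ns_n$.

We next show that $\gamma_{n+1}\le\gamma_n$. Write $x_k=p_{nk}$ and $x'_k=\chi_n(x_k)$. We may assume that $x\ne0$. Let $b=\|x'\|_1/\|x\|_1\le1$. Since $\chi_n(x)/x$ is non-increasing, the indices with $x'_k>bx_k$ have smaller $x_k$ than those with $x'_k<bx_k$. The weight $x'_k+bx_k$ is non-decreasing in $x_k$, and $\sum_k(x'_k-bx_k)=0$. Hence $\sum_k(x'_k-bx_k)(x'_k+bx_k)\le0$, that is, $\|x'\|_2\le b\|x\|_2$. Therefore
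\[
\sqrt{\gamma_{n+1}}\le\frac{b\|x\|_2}{\sigma^2+b\|x\|_1}\le\sqrt{\gamma_n}.
\]

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $S$. Those of $\tilde\Sigma_k$ are $p_{1k}\ge\dots\ge p_{Nk}$. We use two facts about Hermitian matrices \cite{Bhatia}. First, the sum of the $j$ largest eigenvalues is subadditive. This gives $\sum_{n\le j}(s_n-\mu_n)\ge0$, with equality for $j=N$. Second, the trace of a product is at least the sum of the products of the oppositely ordered eigenvalues. This gives
\begin{align}
\sum_k\tr(\tilde\Sigma_k^2S^{-1})&\ge\sum_n\frac{\gamma_ns_n^2}{\mu_n}\nonumber\\
&=\sum_n\gamma_ns_n+\sum_n\gamma_n(s_n-\mu_n)+\sum_n\gamma_n\frac{(s_n-\mu_n)^2}{\mu_n}.\label{eq:gain}
\end{align}
The middle sum in \eqref{eq:gain} is non-negative by summation by parts, because $\gamma_n$ is non-increasing. The last sum is also non-negative. Integrating over $\omega$ proves $\MSE(\theta)\le\MSE(0)$.

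Suppose equality holds. For almost every $\omega$, \eqref{eq:gain} forces $\mu_n=s_n$ whenever $\gamma_n>0$. For the other indices $s_n=\sigma^2\le\mu_n$, so equality of the traces gives $\mu_n=s_n$ for them as well. Hence $\sum_k\tilde\Sigma_k$ and $\sum_k\Sigma_k$ have the same Hilbert--Schmidt norm. For a product kernel, the $(v,w)$ entry of the first matrix is
\[
k_G(v,w)\sum_kp_\cT(\omega+k)\,e^{2\pi i(\omega+k)\cdot(\theta_v-\theta_w)},
\]
and that of the second is the same sum without the phases. If $p_\cT>0$ almost everywhere and $k_G(v,w)\ne0$, equality in the triangle inequality forces $\theta_v-\theta_w\in\Z^D$. Conversely, if this holds for all such pairs, the signal splits into independent groups of vertices, each sampled synchronously. By stationarity, $\MSE(\theta)=\MSE(0)$.\qed

\end{document}
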